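# Second-Order Sweeping Processes by Rotating Polyhedral Cones with No Computable Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, the unperturbed second-order state-dependent sweeping process is studied in a finite-dimensional space. The moving set is a polyhedral cone satisfying Slater's condition, and the coefficients of its inequalities are rational affine functions of the position. We construct one such moving cone, in a large fixed dimension, with the following properties. For some rational initial condition, solutions exist, but no algorithm approximates the set of solution trajectories to arbitrary prescribed accuracy in the uniform norm. Uniqueness for a given rational initial condition is undecidable, and more precisely $\Pi^0_2$-complete. Finally, every computable rate of convergence is violated by the catching-up scheme, for infinitely many step numbers, on some uniquely solvable instance.

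**Keywords** Moreau's sweeping process · Catching-up algorithm · Nonuniqueness · Computable analysis

**Mathematics Subject Classification** 34A60 · 49J53 · 03D78 · 65L70

## 1 Introduction

The sweeping process goes back to Moreau [1], and its second-order version, in which the velocity is swept by a set depending on the position, to Castaing [2]. Adly and Le [3] allowed this set to be unbounded, with rotating hyperplanes and moving cones as motivating examples. They obtained a solution as the limit of a subsequence of a catching-up scheme [3, Theorem 3.1], and they stated a uniqueness theorem [3, Theorem 3.3]. Existence was later extended to discontinuous and nonconvex sets (see, e.g., [4]). Two improvements are natural to ask for. The first is an error estimate for the scheme. The second is a valid uniqueness criterion, because [3, Theorem 3.3] fails for state-dependent sets (see Remark 2 below).

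We show that there is neither a computable error estimate nor an algorithmic characterization of uniqueness, even for very simple data. There is no perturbation, the space is $\mathbb R^d$, and the moving set is $C(u)=\{v: A(u)v\le 0\}$, where $A$ is affine with rational coefficients and one vector is strictly feasible for all $u$. For one such map $C$, in a large dimension, and for rational initial conditions satisfying the assumptions of [3], we prove the following.

- For one initial condition, no solution is computable. The uniform distance from the catching-up trajectories to the solution set tends to zero, but has no computable bound tending to zero. No other algorithm admits such a bound (Theorem 3.2).
- Uniqueness is a $\Pi^0_2$-complete property of the initial condition (Theorem 3.3).
- No computable rate of convergence is valid for all uniquely solvable instances, even with a constant depending on the instance (Theorem 3.4).

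Nonuniqueness is known for first-order state-dependent processes [5–7]. For unilateral constraints on the position, it occurs with smooth data [8], but not with analytic data and independent constraints [9]. The closest results on computability are those of Aberth [10] and of Pour-El and Richards [11], who constructed computable continuous differential equations without computable solutions (see also [12, 13]). There, the right-hand side is assembled from infinitely many pieces, into which the behavior of Turing machines is written in advance. Polynomial differential equations are finitely described and can simulate Turing machines [14], but their solutions are computable on compact intervals of existence. In our example the data are finitely many rational numbers, the time interval is compact and the acceleration is bounded, so the process has to generate the infinitely many pieces by itself. We know of no earlier example of this kind for sweeping processes.

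Three ideas are borrowed. A point of nonuniqueness is used to amplify the sign of a small number, as in [10, 11]. Diophantine equations are tested by means of nested sines, following Richardson [15] and [16, Chap. 9]; this device was applied to mechanics in [17]. Infinite computations are compressed into finite time, as in [18]. The new step is to realize these operations exactly, and for every solution, by rotating half-spaces.

Section 2 contains the notation and the construction of an auxiliary scalar equation. In Sect. 3, this equation is embedded into a sweeping process and the main theorems are proved. Section 4 discusses their scope.

## 2 Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathbb B$, and $r^\pm:=\max\{\pm r,0\}$. For a closed convex set $K$, we write $N_K$ for the normal cone and $\operatorname{proj}(K;\cdot)$ for the projection. The Hausdorff distance is $d_H$ and the convex subdifferential is $\partial$. Distances between functions are taken in the uniform norm. The imaginary unit is $\mathrm i$.

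A *polygon* is a continuous piecewise affine map with finitely many nodes, whose nodes and nodal values are rational. A continuous map is *computable* iff some algorithm returns, on input $k\geq 1$, a polygon within $1/k$ of it. Let $(\Psi_e)_{e\in\mathbb N}$ be the standard enumeration of the partial computable functions on $\mathbb N=\{0,1,\dots\}$. A property of $e$ is $\Pi^0_2$ iff it has the form $\forall k\,\exists j\ R(e,k,j)$ with $R$ decidable. It is $\Pi^0_2$-*complete* iff, in addition, every $\Pi^0_2$ property reduces to it by a computable map. We use three classical facts; see [16] for the first and [19] for the others.

**Lemma 2.1**

(i) *(Davis–Putnam–Robinson–Matiyasevich) For every computably enumerable $S\subset\mathbb N^2$, there is an integer polynomial $D$ such that $(e,n)\in S$ iff $D(e,n,z)=0$ for some $z\in\mathbb Z^k$.*

(ii) *The property "$\Psi_e$ is total" is $\Pi^0_2$-complete. Neither it nor its negation is computably enumerable.*

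(iii) *(Kleene) For every computable $G:\mathbb N^2\to\mathbb N$, there is $e$ with $\Psi_e=G(e,\cdot)$.*

For $a,b\in\mathbb R$ and $\rho\ge0$, set
$$\operatorname{sat}(a,b,\rho):=\operatorname{proj}([-\rho,\rho];b/a)\ \text{ if }a\ne0,\qquad \operatorname{sat}(0,b,\rho):=0 .$$
Let $c\ge1$. A triple $(a,b,\rho)$ of $\mathcal C^1$ functions of a variable $s$ is called *$c$-tame* iff
$$|a|+|a'|\le c,\qquad 0\le\rho\le ca^2,\qquad |\rho'|\le c|a|, \tag{1}$$
$$|b'|\le ca^2. \tag{2}$$
It is *tame* iff it is $c$-tame for some $c$. The next lemma says that strong dry friction follows the saturation exactly, even through the zeros of $a$.

**Lemma 2.2** *Let $a,b,\rho$ be $\mathcal C^1$ functions satisfying (1) on a compact interval. Set $\bar w:=\operatorname{sat}(a,b,\rho)$ and*
$$\phi_s(w):=|a(s)w-b(s)|+2c\max\{|w|,\rho(s)\}.$$

(i) *One has $[-|a|,|a|]\subset\partial\phi_s(\bar w)$ and $|\bar w|\le\rho\le c^2|a|$. If (2) holds, then $\bar w$ is Lipschitz and $|\bar w'|\le2c^2|a|$ a.e.*

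(ii) *Let $w$ be Lipschitz and equal to $\bar w$ at the left endpoint. Suppose that, with $\gamma$ bounded and measurable,*
$$w'\in\gamma w-\lambda\,\partial\phi_s(w),\qquad \lambda\ge c^2(2+|\gamma|)\quad\text{a.e.} \tag{3}$$
*Then $|w|\le\rho$. If (2) holds, then $w=\bar w$.*

*Proof* (i) The slope of $\phi_s$ equals $|a|$ on $]\bar w,\rho[$, and it is at least $2c-|a|\ge|a|$ on $]\rho,\infty[$. Symmetrically, it is at most $-|a|$ to the left of $\bar w$. This gives the inclusion, and the bound on $\bar w$ follows from (1).

Thus $\bar w$ is continuous and vanishes where $a$ does. On $\{a\neq0\}$ it is locally Lipschitz, and a.e. its derivative is $\pm\rho'$ or $(b'-a'\bar w)/a$. Under (2), these are bounded by $2c^2|a|$, which proves the last assertion.

(ii) By the slope estimates, a.e. on $\{|w|>\rho\}$ we have
$$(|w|-\rho)'\le|\gamma||w|-\lambda|a|+|\rho'|\le|\gamma|(|w|-\rho).$$
Under (2), a.e. on $\{w\ne\bar w\}$ we have
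$$|w-\bar w|'\le|\gamma||w|-\lambda|a|+|\bar w'|\le|\gamma||w-\bar w|.$$
Gronwall's inequality gives both conclusions. □

We now describe the functions that the sweeping process will generate. Let $\mathcal P$ be the smallest $\mathbb Q$-algebra of real functions on $[0,2]$ that contains $1$ and $s$ and is closed under the following rule.

**(R)** Let $a,\rho\in\mathcal P$, where $\rho$ vanishes on a right neighborhood of each zero of $a$ in $[0,2[$. Let $X\in\mathcal C^2([0,2];\mathbb R^k)$, with $X(0)$ and $X'(0)$ rational. Suppose that
$$X_j''=\operatorname{sat}(a,b_j,\rho),\qquad j=1,\dots,k,$$
where each $b_j$ is a polynomial in $X_1,\dots,X_k$ with coefficients in $\mathcal P$, and each triple $(a,b_j,\rho)$ is tame. Then $X_1,\dots,X_k\in\mathcal P$.

Every member of $\mathcal P$ is $\mathcal C^2$ and has a rational value and first derivative at $0$. Complex functions are treated through their real and imaginary parts. Set
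$$\theta:=(1-s)^+,\qquad \alpha:=\frac{s}{1-s}\quad(s<1),\qquad Z_N:=\theta^N\exp(\mathrm i\alpha),$$
with $Z_N:=0$ on $[1,2]$.

**Lemma 2.3** (i) *If $f,f',f''\in\mathcal P$, then $(f^+)^N\in\mathcal P$ for all integers $N\ge3$.* (ii) *$Z_N\in\mathcal P+\mathrm i\mathcal P$ for all integers $N\ge12$.*

*Proof* (i) If $F\in\mathcal P$ and $M\ge\max|F|$ is an integer, then $\operatorname{sat}(1,F-M,M)=F^+-M$. By (R), every second primitive of $F^+$ with rational initial data is in $\mathcal P$. Now $((f^+)^3)''=f^+g$ with $g:=6f'^2+3ff''\in\mathcal P$. For an integer $M\ge\max|g|$, we have $f^+g=(f(g+M))^+-Mf^+$. Hence $(f^+)^3\in\mathcal P$, and $(f^+)^N=(f^+)^3f^{N-3}\in\mathcal P$.

(ii) By (i), $\theta^4,\theta^8\in\mathcal P$. Since $Z_N'=(\mathrm i-N(1-s))Z_{N-2}$, we have $\theta^4Z_N''=HZ_N$ for a polynomial $H(s)$ with Gaussian integer coefficients. Both $Z_N''$ and $(HZ_N)'$ are $O(\theta^8)$. Apply (R) with $a=\theta^4$, $b=HZ_N$ and $\rho=M\theta^8$, where $M$ is a large integer. □

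Write $Z_{16}=\delta+\mathrm i\sigma$. Then $\delta$, $\sigma$ and their first two derivatives belong to $\mathcal P$. So do $(\delta^\pm)^N$ and $(\sigma^\pm)^N$ for $N\ge3$. Let $s_k:=k\pi/(2+k\pi)$ be the point at which $\alpha=k\pi/2$, and set
$$U:=\bigcup_{n\in\mathbb N}[s_{4n},s_{4n+1}[ .$$
On $U$ we have $0<\delta\le1$ and $0\le\sigma\le1$. Outside $U$ we have $\sigma^+\delta^+=0$.

Let $\mathcal Q$ be the algebra of functions on $U$ of the form $f/\delta^N$, with $f\in\mathcal P$ and $N\in\mathbb N$. Let $\mathcal Q_\infty$ be the subalgebra of smooth functions all of whose derivatives are in $\mathcal Q$. The functions
$$s,\quad 1/\delta,\quad 1/\theta=\operatorname{Re}Z_{15}/\delta,\quad \cos\alpha=\delta/\theta^{16},\quad \sin\alpha=\sigma/\theta^{16}$$
generate a subalgebra of $\mathcal Q$ that is stable under differentiation. Hence they belong to $\mathcal Q_\infty$, and so do $\alpha$ and
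$$\tau:=\tan^5\alpha=\sigma^5/\delta^5 .$$
On each component of $U$, the function $\tau$ increases from $0$ to $+\infty$.

**Lemma 2.4** *If $f\in\mathcal Q_\infty$, then $\sin(\tau f)\in\mathcal Q_\infty$.*

*Proof* Let $\psi:=\tau f$ and $E:=\delta^N\exp(\mathrm i\psi)$. On $U$, the quotient $E''/E$ is a polynomial in $N$ with coefficients in $\mathcal Q+\mathrm i\mathcal Q$. We can therefore choose $m\ge2$, independent of $N$, such that $\delta^mE''/E$ is the restriction of some $H\in\mathcal P+\mathrm i\mathcal P$ and
$$|\psi|+|\psi'|+|\psi''|=O(\sigma^3\delta^{-m})\quad\text{on }U.$$
Take $N:=4m+2$. Define $X:=\delta^N(\exp(\mathrm i\psi)-1)$ on $U$, and $X:=0$ elsewhere. For a large integer $M$,
$$|X|+|X'|+|X''|\le\rho:=M(\sigma^+)^3(\delta^+)^{2m}\quad\text{on }U.$$
Both $\rho$ and $\rho'$ vanish outside the intervals $]s_{4n},s_{4n+1}[$. Hence $X$ is $\mathcal C^2$ on $[0,2]$, and $X(0)=X'(0)=0$. Put
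$$a:=\delta^m,\qquad b:=H(X+\delta^N)-\delta^m(\delta^N)''.$$
Then $X''=b/a$ on $U$, and $X''=\rho=0$ outside $U$. Thus the real and imaginary parts of $X$ satisfy the equations in (R). The triples are tame, because $\rho$ and $b'$ are $O(\delta^{2m})$ and $\rho'=O(|\delta|^{2m-1})$.

The zeros of $a$ are the points $s_{2k+1}$ and the points of $[1,2]$. Each of those in $[0,2[$ has a right neighborhood disjoint from $U$. By (R), $X\in\mathcal P+\mathrm i\mathcal P$, so $\exp(\mathrm i\psi)=1+X/\delta^N\in\mathcal Q+\mathrm i\mathcal Q$. Each derivative of $\exp(\mathrm i\psi)$ is its product with a member of $\mathcal Q_\infty+\mathrm i\mathcal Q_\infty$, and the result follows. □

Below, $\mathcal P[\mu]$ denotes the polynomials in a parameter $\mu\in[0,1]$ with coefficients in $\mathcal P$, and $\mu_e:=1/(e+1)$.

**Lemma 2.5** *Let $S\subset\mathbb N^2$ be computably enumerable. There is $g\in\mathcal P[\mu]$, vanishing for $s\notin U$ and satisfying $|g|\le|\sigma\delta|^3$, such that $g(\cdot,\mu_e)$ takes a positive value on $[s_{4n},s_{4n+1}]$ iff $(e,n)\in S$.*

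*Proof* Let $D$ and $k$ be given by Lemma 2.1, and let $l$ bound the degree of $D$. Set $\omega_j:=\tau\sin(\tau^{2j+1})$ for $0\le j\le k$. By Lemma 2.4, $\omega_j$ and $\sin\omega_j$ are in $\mathcal Q_\infty$.

Every point of $\mathbb R^{k+1}$ is a limit of $(\omega_0,\dots,\omega_k)$ along some sequence $\tau\to\infty$. Indeed, suppose that a sequence works for the coordinates of index less than $j$. By the intermediate value theorem, an increase of each large term $\tau$ by $O(\tau^{-2j})$ gives $\omega_j$ the prescribed value. The earlier coordinates have derivatives $O(\tau^{2j-1})$ with respect to $\tau$, so they change by $O(1/\tau)$.

With $p:=(\alpha,\omega_0,\dots,\omega_k)$, consider the rational polynomial
$$\tilde D(e,p):=\omega_0^{\,l}\,D\Big(e,\frac{2\alpha-\omega_0}{4\omega_0},\frac{\omega_1}{\omega_0},\dots,\frac{\omega_k}{\omega_0}\Big).$$
At $p_{n,z}:=((4n+1)\pi/2,\pi,\pi z)$, its value is $\pi^lD(e,n,z)$. For a large integer $M$, the polynomial $V(e,p):=M(1+e^2+\|p\|^2)^M\ge1$ bounds $\|\nabla_p\tilde D(e,\cdot)\|^2$ on $p+\mathbb B$. Define
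$$f:=1-4(\omega_0-3)^2-4\tilde D(e,p)^2-16V(e,p)\Big(\cos^2\alpha+\sum_{j=0}^k\sin^2\omega_j\Big).$$

Suppose that $f>0$ at a point of $[s_{4n},s_{4n+1}[$. Then the multiple of $\pi$ nearest to $\omega_0$ is $\pi$. For $j\ge1$, let $\pi z_j$ be a multiple of $\pi$ nearest to $\omega_j$. Since $|r|\le\frac\pi2|\sin r|$ for $|r|\le\frac\pi2$, we get
$$\|p-p_{n,z}\|^2\le\frac{\pi^2}{64V}<\frac1{4V}.$$
Together with $|\tilde D(e,p)|<1/2$, this gives $\pi^l|D(e,n,z)|<1$. Hence $D(e,n,z)=0$.

Conversely, let $D(e,n,z)=0$. Then $p\to p_{n,z}$ along some sequence $s\uparrow s_{4n+1}$, and along this sequence $f\to1-4(\pi-3)^2>0$.

Finally, $f$ is a polynomial in $e$ with coefficients in $\mathcal Q$. Substitute $e=1/\mu-1$, multiply by $\mu^N(\sigma^+)^3(\delta^+)^N$ with $N$ large, and extend by zero outside $U$. The result is in $\mathcal P[\mu]$ and is $O(|\sigma\delta|^3)$. A small positive rational multiple of it is the required $g$. □

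**Lemma 2.6** *There are $a_*,\rho_*\in\mathcal P$, $g_0,g_1\in\mathcal P[\mu]$, $c\ge1$ and $c_0>0$ with the following properties. The pair $a_*,\rho_*$ satisfies (1), and*
$$\rho_*+|g_0|+|g_1|\le ca_*^2. \tag{4}$$
*Moreover, for $\mu=\mu_e$, the problem*
$$\eta'=g_0^+-g_1^++\operatorname{sat}(a_*,\eta,\rho_*),\qquad\eta(0)=0, \tag{5}$$
*satisfies:*

(i) *solutions exist, each extends to $[0,2]$, and each vanishes on $[1,2]$;*

(ii) *the solution is unique iff $\Psi_e$ is total;*

(iii) *if $\Psi_e(n)\in\{0,1\}$, then $(-1)^{\Psi_e(n)}\eta(s_{4n+3})\ge c_0(n+1)^{-98}$ for every solution.*

*Proof* Apply Lemma 2.5 to the sets $\{(e,n):\Psi_e(n)=0\}$ and $\{(e,n):\Psi_e(n)\text{ is defined and nonzero}\}$ to obtain $g_0$ and $g_1$. Set $\chi:=\sigma\delta$ and
$$I_k:=\int_{s_k}^{s_{k+1}}|\chi|^3ds=\frac18\int_{k\pi/2}^{(k+1)\pi/2}\frac{|\sin2\alpha|^3}{(1+\alpha)^{98}}\,d\alpha .$$
The numbers $(k+1)^{98}I_k$ lie between two positive constants. Choose integers $M$ and $K$ such that $MI_{4n+3}>I_{4n}+I_{4n+2}$ for all $n$ and $K\ge4\max|\chi'|$. Define
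$$a_*:=\chi/K,\qquad \rho_*:=(\sigma^-)^3\big((\delta^-)^3+M(\delta^+)^3\big),\qquad B:=\chi^4/K .$$
On $[s_{4n+2},s_{4n+3}]$ we have $\chi\ge0$ and $\rho_*=\chi^3$. On $[s_{4n+3},s_{4n+4}]$ we have $\chi\le0$ and $\rho_*=M|\chi|^3$. Elsewhere $\rho_*=0$. This gives (1) and (4). Note also that $|B'|\le|\chi|^3$ and $B(s_k)=0$.

The right-hand side of (5) is continuous and bounded, so existence and extension follow from Peano's theorem. Suppose that $\eta(s_{4n})=0$. We follow $\eta$ through three phases.

*Search.* On $[s_{4n},s_{4n+2}]$, the solution is a primitive of $g_0^+-g_1^+$. Its final value $\iota$ satisfies $|\iota|\le I_{4n}$. By Lemma 2.5, $\iota>0$ if $\Psi_e(n)=0$, $\iota<0$ if $\Psi_e(n)$ is defined and nonzero, and $\iota=0$ if $\Psi_e(n)$ is undefined.

*Amplification.* On $[s_{4n+2},s_{4n+3}]$, the right-hand side equals $\chi^3\ge B'$ whenever $\eta\ge B$. If $\iota>0$, then $\eta-B\ge\iota$ throughout. So $\eta$ is uniquely determined, and $\eta(s_{4n+3})=\iota+I_{4n+2}$. The case $\iota<0$ is symmetric. If $\iota=0$, then $0$ and $\pm\int_{s_{4n+2}}^s\chi^3$ are three different solutions. In all cases, $|\eta(s_{4n+3})|\le I_{4n}+I_{4n+2}$.

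*Reset.* On $[s_{4n+3},s_{4n+4}]$, the right-hand side is nonincreasing in $\eta$, so forward uniqueness holds. Wherever $|\eta|>MB$, we have $|\eta|'=-M|\chi|^3\le MB'$. If $\eta(s_{4n+4})\ne0$, then going backward we find $|\eta|>MB$ on the whole interval. This gives $|\eta(s_{4n+4})|=|\eta(s_{4n+3})|-MI_{4n+3}<0$, which is absurd. Hence $\eta(s_{4n+4})=0$.

By induction, this description holds for every $n$. By continuity $\eta(1)=0$, and the right-hand side of (5) vanishes for $s\geq 1$. Assertions (i)–(iii) follow. □

## 3 Main Result

We consider the second-order sweeping process
$$(\mathcal S)\qquad\begin{cases}\ddot u(t)\in-N_{C(u(t))}(\dot u(t))\quad\text{a.e. }t\in[0,T],\\ u(0)=u_0,\quad\dot u(0)=v_0\in C(u_0).\end{cases}$$
As in [3], a solution is a $\mathcal C^1$ map with Lipschitz derivative.

**Assumption 1** One has $C(u)=\{v\in\mathbb R^d:A(u)v\le0\}$, where $A:\mathbb R^d\to\mathbb R^{m\times d}$ is affine with rational coefficients and every entry of its last column equals $-1$. The data $T>0$, $u_0$ and $v_0$ are rational.

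In particular, $(0,\dots,0,1)$ is strictly feasible for every $u$. Let $L\ge1$ be an integer Lipschitz constant of the rows of $A$. If $v\in C(u)$, then adding $L\|v\|\|u-\tilde u\|$ to its last coordinate gives a point of $C(\tilde u)$. The projection onto $r\mathbb B$ is nonexpansive and preserves cones. Therefore
$$d_H\big(C(u)\cap r\mathbb B,\,C(\tilde u)\cap r\mathbb B\big)\le Lr\|u-\tilde u\|\qquad(r>0). \tag{6}$$

*Remark 1* The compactness assumption of [3] and its assumptions on the perturbation $F\equiv0$ hold trivially. The remaining assumption asks for a Lipschitz constant $L_C$ of the sets truncated at the radius
$$M_1=1+\|u_0\|+\|v_0\|+(L_C+2L_F)T+\exp\big((L_C+2L_F+1)T\big),$$
where we may take $L_F=1$. It can always be met by changing the unit of time. Indeed, $u\mapsto u(N\,\cdot)$ is a bijection between the solutions for $(u_0,v_0,T)$ and those for $(u_0,Nv_0,T/N)$. Let $\|u_0\|,\|v_0\|\le r$ with $r\geq 1$, and take $L_C:=2LrN$. For the new data, $M_1\le Nr+O(1)$ as $N\to\infty$. So $LM_1\le L_C$ for a large integer $N$ depending only on $L$, $r$ and $T$, and (6) applies.

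For $(\mathcal S)$, the scheme of [3] reads as follows.

**Algorithm** Given $k\ge1$, start from $(u_0,v_0)$ and compute, for $0\le i<k$,
$$u_{i+1}:=u_i+\tfrac Tk\,v_i,\qquad v_{i+1}:=\operatorname{proj}(C(u_{i+1});v_i).$$
The output $u^{(k)}$ interpolates the points $u_i$ linearly at the times $iT/k$.

The projection of a rational point onto a rational polyhedron is rational and can be computed exactly. So $(u^{(k)})$ is a computable sequence of polygons. We first record what can be achieved. Part (ii) below adapts the exhaustive search of Collins and Graça [20].

**Proposition 3.1** *Let Assumption 1 hold, and let $\mathrm{Sol}$ be the solution set of $(\mathcal S)$.*

(i) *$\mathrm{Sol}\ne\emptyset$ and $\operatorname{dist}(u^{(k)},\mathrm{Sol})\to0$. Every solution satisfies $\|\dot u\|=\|v_0\|$ and $\|\ddot u\|\le L\|v_0\|^2$ a.e.*

(ii) *Uniqueness is a $\Pi^0_2$ property of $(A,T,u_0,v_0)$. A unique solution is computable.*

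*Proof* (i) A normal to a cone at $v$ is orthogonal to $v$. Hence $v:=\dot u$ has constant norm for every solution. By (6), $v(t-h)$ is within $L\|v_0\|^2h$ of $C(u(t))$. Thus, for a.e. $t$,
$$\langle\dot v(t),v(t)-v(t-h)\rangle\le L\|v_0\|^2h\|\dot v(t)\|.$$
Dividing by $h$ and letting $h\downarrow0$ gives the bound on $\ddot u$.

Let $v$ be Lipschitz with $v(0)=v_0$, and let $u:=u_0+\int_0^{\cdot}v$. Then $u\in\mathrm{Sol}$ iff the following two conditions hold.

(a) $A(u(t))v(t)\le0$ for all rational $t\in[0,T]$.

(b) $\|v(t_2)-w\|\le\|v(t_1)-w\|$ whenever $t_1<t_2$ and $w$ are rational and $A(u(t))w<0$ on $[t_1,t_2]$.

Necessity follows by differentiating $\|v-w\|^2$. Conversely, at an interior point of differentiability, (b) gives $\langle-\dot v(t),w-v(t)\rangle\le0$ for all strictly feasible rational $w$. These are dense in $C(u(t))$.

In the Algorithm, $\|v_i\|\le\|v_0\|$ and $\|v_{i+1}-v_i\|\le L\|v_0\|^2T/k$. By the Arzelà–Ascoli theorem, every subsequence of the interpolated positions and velocities has a uniformly convergent subsequence. Its limit satisfies $\dot u=v$ and (a). It also satisfies (b), because the projection onto a convex set containing $w$ does not increase the distance to $w$. This proves (i).

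(ii) Fix a positive integer $K\ge L\|v_0\|^2$. Let $\mathcal K$ be the compact set of maps $v$ with $v(0)=v_0$ and $K$-Lipschitz coordinates. Conditions (a) and (b) form a computable list of inequalities $G_i(v)\le0$. For (b), one takes
$$G(v)=\min\Big\{\|v(t_2)-w\|-\|v(t_1)-w\|,\ -\max_{j,\ t\in[t_1,t_2]}(A(u(t))w)_j\Big\}.$$
After division by computable constants, each $G_i$ is $1$-Lipschitz on $\mathcal K$. It can be evaluated on polygons to any precision.

For $j\ge1$, compute a finite $1/j$-net of $\mathcal K$ consisting of polygons in $\mathcal K$. Evaluate $G_1,\dots,G_j$ on it with error at most $1/j$. Let $\mathcal K_j$ consist of the net points whose computed values are all at most $2/j$. The velocity of every solution is within $1/j$ of $\mathcal K_j$. Every cluster point of a sequence chosen from the sets $\mathcal K_j$ is the velocity of a solution. Hence uniqueness is equivalent to
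$$\forall k\geq 1\ \exists j\geq 1:\quad\operatorname{diam}\mathcal K_j+2/j<1/k,$$
and the last inequality is decidable. If the solution is unique, a search for such a $j$ gives $\dot u$ to within $1/k$, and $u$ is obtained by integration. □

*Remark 2* Uniqueness already fails for two half-spaces in $\mathbb R^3$. Write $u=(s,y,z)$ and $v=(\nu,W,\zeta)$, and let
$$C(u):=\{v:\ \zeta\ge s\nu+|sW-3y\nu|\},\qquad u_0=0,\quad v_0=(1,0,0),\quad T=1.$$
For $|p|\le1/10$, travel along the curve $(s,ps^3,s^2/2)$ at unit speed. Then $v=\nu(1,3ps^2,s)$ with $\nu=(1+s^2+9p^2s^4)^{-1/2}$, and both constraints are active. Differentiation in $s$ gives
$$\zeta'=\nu^3(1-9p^2s^4),\qquad W'=3p\nu^3s(2+s^2),$$
so $|W'|\le s\zeta'$ for $0\le s\le1$. Therefore $-v'$ agrees, in its last two coordinates, with a nonnegative combination of the normals $(s\mp3y,\pm s,-1)$. Both vectors are orthogonal to $v$, and $\nu>0$, so they are equal. All these curves thus solve $(\mathcal S)$.

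In view of Remark 1, this contradicts [3, Theorem 3.3]. The proof given there applies monotonicity to the normal cones of two different sets. It is valid when $C$ does not depend on the state.

In this example, two faces with merging normals enforce the singular equation $sy'=3y$. The next theorem uses the same mechanism to enforce (5), together with all the equations that generate its coefficients.

**Theorem 3.1** *(Encoding) There are a map $C$, a time $T$ and a bounded computable sequence of initial conditions $(u_0^e,v_0^e)_{e\in\mathbb N}$, satisfying Assumption 1 above and Assumptions 1 and 2 of [3], whose solution sets $\mathrm{Sol}_e$ have the following properties.*

(i) *$\mathrm{Sol}_e$ is a singleton iff $\Psi_e$ is total.*

(ii) *There are a rational $\Delta>0$ and an algorithm that returns a bit $\operatorname{dec}(n,\tilde u)$ for every $n\in\mathbb N$ and every polygon $\tilde u:[0,T]\to\mathbb R^d$, such that, with $\Delta_n:=\Delta(n+1)^{-98}$,*
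$$\Psi_e(n)\in\{0,1\}\ \text{ and }\ \operatorname{dist}(\tilde u,\mathrm{Sol}_e)\le\Delta_n\quad\Longrightarrow\quad\operatorname{dec}(n,\tilde u)=\Psi_e(n).$$

*Proof* We work with $T=2$. The assumptions of [3] are then obtained by the change of time in Remark 1, which does not affect (i) or (ii). Throughout, $\mu=\mu_e$, and all constants are independent of $e$.

*Step 1: a system with affine coefficients.* The functions $a_*$, $\rho_*$ and the coefficients of $g_0,g_1$ arise from finitely many applications of (R). List the adjoined functions, block after block, in a vector $x$. As its first block, include the constant $\mu$, which solves $X''=\operatorname{sat}(1,0,0)$. Then
$$x_j''=\operatorname{sat}(\hat a_j,\hat b_j,\hat\rho_j). \tag{7}$$
Here $\hat a_j$ and $\hat\rho_j$ are rational polynomials in $s$ and the earlier blocks, common to the block of $x_j$. The rational polynomial $\hat b_j$ may also involve the block of $x_j$. Likewise, $a_*,\rho_*,g_0,g_1$ are rational polynomials in $(s,x)$. Let $N\ge2$ bound all these degrees.

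The $N$th powers of affine functions span the polynomials of degree at most $N$. This remains true if their coefficient vectors are restricted to the rational points of a nonempty open set. Indeed, a linear form that annihilates those powers defines a polynomial in the coefficients, which must vanish identically. We can thus choose finitely many rational affine functions $\Lambda_i(s,x)$, close to the constant $1$, such that $1/2<\Lambda_i(s,x(s))<2$ and each polynomial above is a rational linear combination of the $\Lambda_i^N$.

Set $z:=x'$, $P_i:=\Lambda_i^N$ and $Q_i:=\Lambda_i^{1-N}$. The derivative of $\Lambda_i(s,x(s))$ is an affine function $\Lambda_i^\sharp(z)$, and
$$x_j'=z_j,\qquad Q_iP_i'=N\Lambda_i^\sharp(z),\qquad P_iQ_i'=(1-N)\Lambda_i^\sharp(z). \tag{8}$$
Let $M$ be an integer strictly larger than the suprema of $|x_j'|$, $|P_i'|$, $|Q_i'|$, $|g_0|$ and $|g_1|$. Each equation in (8) has the form $af'=b$, with $a$ bounded below by a positive constant. We rewrite it as $f'=\operatorname{sat}(a,b,M)$. We then add
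$$\begin{gathered}z_j'=\operatorname{sat}(\hat a_j,\hat b_j,\hat\rho_j),\qquad Y_i'=\operatorname{sat}(1,g_i-M,M)\quad(i=0,1),\\ Y'=\operatorname{sat}(a_*,\,Y+Y_0-Y_1,\,\rho_*),\end{gathered} \tag{9}$$
with $Y_0(0)=Y_1(0)=Y(0)=0$. In (9), every polynomial in $(s,x)$ is replaced by the corresponding combination of the $P_i$. Since $Y_i'=g_i^+-M$, the last equation is (5) for $\eta:=Y+Y_0-Y_1$.

For $y:=(x,z,P,Q,Y_0,Y_1,Y)$, we have obtained a system
$$y_j'=\operatorname{sat}\big(a_j(s,y),b_j(s,y),\rho_j(s,y)\big) \tag{10}$$
with rational affine functions $a_j,b_j,\rho_j$. Each solution $\eta$ of (5) on $[0,2]$ gives a solution of (10), which we call a *reference trajectory*. For fixed $e$, reference trajectories differ only in the component $Y$, and $Y$ occurs only in its own equation. They share the values $y_0:=y(0)$ and $w_0:=y'(0)$, which are rational and computable from $e$.

Choose $R$ such that $\|y\|,\|y'\|\le R-1$ along all reference trajectories. Choose an integer $c\ge2$ such that (4) holds and all triples in (10) are $c/2$-tame along them. For the last triple, this is possible by (4) and (5).

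*Step 2: the cone.* Define
$$\Phi(s,y;\nu,W):=\sum_j\Big(|a_j(s,y)W_j-b_j(s,y)\nu|+2c\max\{|W_j|,\rho_j(s,y)\nu\}\Big).$$
Let $\varepsilon>0$ be a small rational number, to be fixed below. Write $u=(s,\varepsilon y,\bar z)$ and $v=(\nu,\varepsilon W,\zeta)$, with $\bar z,\zeta\in\mathbb R$, and set
$$C(u):=\{v:\ \zeta\ge s\nu+\varepsilon\Phi(s,y;\nu,W)\},$$
$$u_0^e:=(0,\varepsilon y_0,0),\qquad v_0^e:=\big(1,\varepsilon w_0,\varepsilon\Phi(0,y_0;1,w_0)\big).$$
The function $\Phi$ is a maximum of finitely many linear forms in $(\nu,W)$ whose coefficients are rational and affine in $(s,y)$. So Assumption 1 holds. The normals to $C(u)$ at $v$ are the vectors
$$\beta\,(s+\varepsilon\xi_0,\ \xi,\ -1),\qquad\beta\ge0,\quad(\xi_0,\xi)\in\partial\Phi(s,y;\cdot)(\nu,W), \tag{11}$$
where $\beta=0$ if the defining inequality is strict.

Let $u\in\mathrm{Sol}_e$, and put $w:=W/\nu$ and $h:=\zeta/\nu$. Let $[0,t_*]$ be the largest subinterval of $[0,2]$ starting at $0$ on which
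$$\nu\ge1/4,\qquad s\le2,\qquad\|y\|\le R,\qquad\|w\|\le R. \tag{12}$$
Then $t_*>0$. On this interval we use $s\in[0,s_*]$ as the independent variable, so that $y'=w$. Write $-\ddot u$ in the form (11), and set $\kappa:=\beta/\nu^2$ and $q:=s+\varepsilon\xi_0$. Almost everywhere,
$$\nu'=-\kappa q\nu,\qquad w'=\kappa qw-\frac\kappa\varepsilon\,\xi,\qquad h'=\kappa(1+qh). \tag{13}$$
By homogeneity, $(\xi_0,\xi)$ is also a subgradient at $(1,w)$. In particular, $\xi_j\in\partial\phi_s(w_j)$, where $\phi_s$ is formed from the $j$th triple as in Lemma 2.2.

Choose $c_1\ge1$, independent of $\varepsilon$, that bounds three quantities in the region (12): the function $\Phi(s,y;1,w)\ge0$, its Lipschitz constant in $(s,y,w)$, and the norms of the subgradients in (11). Require $\varepsilon c_1(1+R)\le1/2$.

The gap $G:=h-s-\varepsilon\Phi(s,y;1,w)$ is Lipschitz and nonnegative, and $G(0)=0$. Almost everywhere on $\{G>0\}$ we have $\kappa=0$, and hence $G'\le-1/2$. Therefore $G\equiv0$. It follows that $|q|,|h|\le3$, and (13) gives $h'\le10\kappa$ and $\varepsilon\|w'\|\le3c_1\kappa$. Differentiating $G=0$, we obtain
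$$1\le h'+\varepsilon c_1(1+R+\|w'\|)\le\tfrac12+13c_1^2\kappa .$$
Thus $\kappa\ge1/(26c_1^2)$. Require also $1/\varepsilon\ge c^2(52c_1^2+3)$. Then every $w_j$ satisfies (3), with $\gamma:=\kappa q=-\nu'/\nu$ and $\lambda:=\kappa/\varepsilon$.

*Step 3: every solution follows a reference trajectory.* Let $\bar s\le s_*$ be maximal such that all components of $y$ other than $Y$, and their derivatives, have their reference values on $[0,\bar s]$. Suppose that $\bar s<s_*$. We argue on a right neighborhood of $\bar s$, which is shrunk finitely many times.

For the components $x,P,Q,Y_0,Y_1$, we have $a_j\ne0$ at $\bar s$ and $\rho_j=M$. By continuity, their triples are $c$-tame near $\bar s$. Lemma 2.2 shows that these components satisfy (10). For $x,P,Q$ the saturation is inactive near $\bar s$, so (8) holds. Consequently, $(P_i,Q_i)$ and $(\Lambda_i^N,\Lambda_i^{1-N})$ solve the same locally Lipschitz equation with the same value at $\bar s$. They coincide, and so the coefficients in (9) are given by the original polynomials in $(s,x)$.

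Now take the blocks of $x$ in order, and suppose that the earlier ones agree with the reference near $\bar s$. Then $\hat a_j$ and $\hat\rho_j$ are the reference functions, and they satisfy (1). There are two cases.

- If $\hat a_j(\bar s)=0$, then $\hat\rho_j=0$ to the right of $\bar s$, by (R). Lemma 2.2 gives $x_j''=0$, as for the reference.
- If $\hat a_j(\bar s)\ne0$, then (2) holds near $\bar s$ by continuity. By Lemma 2.2, the block solves (7), which is locally Lipschitz there.

In both cases the block agrees with the reference. Hence so do all of $x,z,P,Q,Y_0,Y_1$, which contradicts the choice of $\bar s$. Thus $\bar s=s_*$.

For the last component, Lemma 2.2 first gives $|Y'|\le\rho_*$. By (4), the function $\eta=Y+Y_0-Y_1$ then satisfies $|\eta'|\le ca_*^2$. A second application of Lemma 2.2 shows that $\eta$ solves (5). So $y$ is the restriction of a reference trajectory.

Since $G=0$ and the speed is constant,
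$$h=s+\varepsilon\Phi(s,y;1,w),\qquad \nu=\frac{\|v_0^e\|}{\sqrt{1+\varepsilon^2\|w\|^2+h^2}},\qquad t=\int_0^s\frac{dr}{\nu(r)}. \tag{14}$$
Hence $\nu=(1+s^2)^{-1/2}+O(\varepsilon)$. For small $\varepsilon$ we have $\nu\ge1/3$, and the integral in (14) is less than $2$ for $s\le1$ and greater than $2$ for $s=2$. All inequalities in (12) are therefore strict at $t_*$. It follows that $t_*=2$ and $1<s_*<2$. Moreover, (14) shows that $\eta$ determines $u$.

*Step 4: every reference trajectory is followed.* Let $y$ be a reference trajectory and $w:=y'$. By Lemma 2.2, $w$ is Lipschitz and $|w_j|+|w_j'|\le3c^2|a_j|$. Define $h$, $\nu$ and $t$ by (14), and set
$$v:=\nu(1,\varepsilon w,h),\qquad u(t):=u_0^e+\int_0^tv .$$
Then $u=(s,\varepsilon y,\bar z)$ and $v(0)=v_0^e$. The velocity $v$ is Lipschitz, has constant norm, and lies on the boundary of $C(u)$.

The functions $\nu$ and $\zeta=\nu h$ differ from $(1+s^2)^{-1/2}$ and $s(1+s^2)^{-1/2}$ by $O(\varepsilon)$ in $W^{1,\infty}(0,2)$. For small $\varepsilon$, we thus have a.e. $\zeta'\ge1/12$ and
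$$\xi_j:=-\varepsilon(\nu w_j)'/\zeta'\in[-|a_j|,|a_j|].$$
This is the last requirement on $\varepsilon$. By Lemma 2.2, $\xi$ is a subgradient of $\Phi(s,y;1,\cdot)$ at $w$. By the chain rule for finite convex functions [21, Theorem 23.9], it extends to a subgradient $(\xi_0,\xi)$ of $\Phi(s,y;\cdot)$ at $(1,w)$.

The normal (11) with $\beta=\zeta'$ agrees with $-v'$ in every coordinate except possibly the first. Both vectors are orthogonal to $v$, and $\nu>0$, so they are equal. Since $\dot v=\nu v'$, the restriction of $u$ to $[0,2]$ belongs to $\mathrm{Sol}_e$.

*Step 5: decoding.* Consider the rational linear forms $\ell_1(u):=s$ and $\ell_2(u):=Y+Y_0-Y_1$. By Steps 3 and 4, the relation
$$\ell_2(u(t))=\eta\big(\ell_1(u(t))\big)$$
defines a bijection between $\mathrm{Sol}_e$ and the solutions of (5). Here we use that $\ell_1(u(\cdot))$ covers $[0,1]$ and that $\eta=0$ on $[1,2]$. Assertion (i) now follows from Lemma 2.6.

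Given $n$ and $\tilde u$, compute a rational $\tilde s$ within $\Delta_n$ of $s_{4n+3}$. Compute the first time $\tilde t$ that minimizes $|\ell_1(\tilde u(t))-\tilde s|$; it is rational. Return $0$ if $\ell_2(\tilde u(\tilde t))>0$, and return $1$ otherwise.

Suppose that $\operatorname{dist}(\tilde u,\mathrm{Sol}_e)\le\Delta_n$, and take $u\in\mathrm{Sol}_e$ within $2\Delta_n$ of $\tilde u$. The minimum above is at most $3\Delta_n$, so $|\ell_1(u(\tilde t))-s_{4n+3}|\le6\Delta_n$. Since $|\eta'|\le c^3$,
$$|\ell_2(\tilde u(\tilde t))-\eta(s_{4n+3})|\le(2\|\ell_2\|+6c^3)\Delta_n .$$
Choose $\Delta$ with $(2\|\ell_2\|+6c^3)\Delta<c_0$. Then (ii) follows from Lemma 2.6(iii). □

From now on, $C$, $T$ and the initial conditions are those of Theorem 3.1. A *computable rate* is a computable sequence of positive rationals tending to zero.

**Theorem 3.2** *(No computable solution) There is $e_*$ for which no algorithm returns, on every input $k\ge1$, a polygon within $1/k$ of $\mathrm{Sol}_{e_*}$. In particular, no member of the nonempty set $\mathrm{Sol}_{e_*}$ is computable. Moreover, for every computable sequence of polygons $(\tilde u_k)$ and every computable rate $(r_k)$,*
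$$\limsup_{k\to\infty}\frac{\operatorname{dist}(\tilde u_k,\mathrm{Sol}_{e_*})}{r_k}=+\infty. \tag{15}$$

*Proof* Choose $e_*$ such that $\Psi_{e_*}(n)=1$ if $\Psi_n(n)=0$, and $\Psi_{e_*}(n)=0$ if $\Psi_n(n)$ is defined and nonzero. Suppose that an algorithm as in the statement exists. Given $n$, use it to obtain a polygon $\tilde u$ within $\Delta_n$ of $\mathrm{Sol}_{e_*}$, and return $\operatorname{dec}(n,\tilde u)$. This defines a total computable function $\Psi_{n_0}$. By construction, $\Psi_{e_*}(n_0)$ is a bit different from $\Psi_{n_0}(n_0)$. By Theorem 3.1(ii), the two are equal, which is a contradiction.

If (15) failed, there would be an integer $K$ with $\operatorname{dist}(\tilde u_j,\mathrm{Sol}_{e_*})\le Kr_j$ for all $j$. Searching for $j$ with $Kr_j\le1/k$ would give the algorithm just excluded. □

*Remark 3* The polygons in Theorem 3.2 may approximate different solutions for different $k$. So the obstruction is stronger than a failure of the whole sequence to converge. For the catching-up scheme, the numerator in (15) does tend to zero, by Proposition 3.1. Applying (15) to subsequences shows that no computable choice of step numbers yields a computable rate.

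**Theorem 3.3** *(Uniqueness) For the fixed $C$ and $T$, the set of admissible rational initial conditions for which $(\mathcal S)$ has exactly one solution is $\Pi^0_2$-complete. Neither this set nor its complement among the admissible rational initial conditions is computably enumerable.*

*Proof* The condition $v_0\in C(u_0)$ is decidable, so the set is $\Pi^0_2$ by Proposition 3.1(ii). By Theorem 3.1(i), the computable map $e\mapsto(u_0^e,v_0^e)$ reduces totality to it. Lemma 2.1(ii) concludes the proof. □

**Theorem 3.4** *(No rate under uniqueness) Consider any algorithm that returns a polygon $\tilde u_k^e$ for every $e$ and $k$, for example the catching-up scheme with $k$ steps. For every computable rate $(r_k)$, there is $e$ such that $\mathrm{Sol}_e$ consists of a single solution $u$ and*
$$\limsup_{k\to\infty}\frac{\|\tilde u_k^e-u\|_\infty}{r_k}=+\infty .$$

*Proof* Let $k(n)$ be the least $k>n$ with $nr_k\le\Delta_n$. By Lemma 2.1(iii), there is $e$ such that
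$$\Psi_e(n)=1-\operatorname{dec}\big(n,\tilde u^e_{k(n)}\big)\quad\text{for all }n.$$
This function is total, so $\mathrm{Sol}_e=\{u\}$ by Theorem 3.1(i). By Theorem 3.1(ii), $\|\tilde u^e_{k(n)}-u\|_\infty>\Delta_n\ge nr_{k(n)}$ for every $n$. □

## 4 Conclusions

The existence theorem of [3] cannot be supplemented by a computable error estimate, and its uniqueness statement cannot be replaced by an algorithmic characterization. Both obstructions occur for a single unperturbed process governed by finitely many rotating half-spaces with rational affine coefficients. Within this class, Proposition 3.1 shows where the negative results stop: the scheme always approaches the solution set, uniqueness is no harder than $\Pi^0_2$, and a unique solution is computable.

Our lower bounds concern whole trajectories and hold along infinitely many step numbers. Nothing is claimed about the approximation of the endpoint alone. The dimension depends on a Diophantine representation and has not been estimated. Nonuniqueness occurs in $\mathbb R^3$, but we do not know the least dimension in which all solutions can be noncomputable.
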